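# Blind Reconstruction of Approximately Sparse Images from the Minimal Fraction of Random Pixels: Random Phases and Clustered Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image with $K$ significant transform coefficients cannot, in general, be reconstructed from fewer than $K$ pixels. For random pixels and an arbitrary unknown support, the standard guarantees require at least of the order of $K\log n$ of the $n$ pixels. They say nothing when $K$ is a fixed fraction $\beta$ of $n$. We prove, in two settings, that every fraction $p>\beta$ of available pixels suffices. Any prescribed mean squared error is attained for large images, provided that the energy per pixel outside the support is below a tolerance that does not depend on the image size. The first setting is the two-dimensional discrete Fourier transform (DFT) whose side lengths have only large prime factors. The coefficients have arbitrary unknown positions and magnitudes, and independent uniform phases. The second is the two-dimensional discrete cosine transform (DCT). Here the result holds for every bounded square image whose significant coefficients are covered by squares of a large constant size, at unknown positions and of total area at most $\beta n$. The threshold $p=\beta$ is optimal in both settings. The estimators are combinatorial, and the constants are not of practical size.

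## 1. Introduction

Digital images are well concentrated in the DFT and DCT domains, but they are not strictly sparse. When pixels are missing, each component spreads a noise over the other coefficients [2]. The components that are left unreconstructed therefore disturb the reconstructed ones. Brajović et al. [1] analyzed this effect for an image with $n$ pixels, of which $N_A$ are available. Assuming that the $K$ main components can be recovered, they expressed the error in these components as

$$\frac{K(n-N_A)}{N_A(n-1)}\times(\text{energy of the unreconstructed components}).\tag{1}$$

Their experiments use 60% of the pixels and keep up to one coefficient in sixteen. Both $K$ and $N_A$ are thus fractions of $n$, and in this regime the assumption itself needs justification. For which fractions does a small unreconstructed energy imply a small error, when the component positions are unknown?

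Compressive sensing theory does not answer this question. For an arbitrary fixed support it requires of the order of $K\log n$ samples, also when the signs are random [3, 4]. The stable and uniform guarantees require at least as many [5, 6]. Algebraic results reach the right count. For prime length, $2K$ samples determine a $K$-sparse signal [7], and almost all multiband signals can be sampled blindly near the Landau rate [8]. These results give no size-independent tolerance to nonsparsity, and the matrices involved can be very badly conditioned [9].

Stable recovery at the counting limit is known for other measurement models. Wu and Verdú [10] proved it for signals with independent, identically distributed entries and Gaussian matrices. It is attained efficiently with spatially coupled matrices [11], and approached for long blocks with Gaussian matrices [12]. For Fourier samples, the results in the proportional regime mostly concern random supports. They include the limiting singular value distribution [13], a replica analysis of support recovery [14], and a recent linear sparsity guarantee [15]. Supports of images are far from random.

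We show that random pixels attain the counting limit without any randomness in the support. Theorem 1 treats every DFT support, for sizes without small prime factors and for the random-phase model used for textures [16]. Theorem 2 treats every bounded image with a clustered DCT support. To our knowledge, these are the first results of this kind. The required fraction of pixels does not grow with the image size or with the target accuracy.

The proof rests on a comparison between supports. The singular values of the measurement matrix depend, approximately, only on the large Fourier coefficients of the support. Any support can therefore be replaced by one, on a larger group, that is almost invariant under many shifts. Such supports have a sharp threshold.

Several ingredients come from earlier work. Combining an area identity with a sharp threshold is the method of Kudekar et al. [17] for erasure codes, and comparing nested codes of nearly equal rate is an idea of Reeves and Pfister [18]. Related moment expansions appear in [19, 20]. Lemma 3 is an instance of the "true complexity" phenomenon of Gowers and Wolf [21], and Section 4.3 uses arithmetic regularity in the manner of Green [22]. The two-step construction in Lemma 7 follows Gross [23].

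Section 2 introduces the notation and Section 3 states the theorems. Theorem 1 is proved in Section 4. Section 5 gives examples that delimit the results, and Section 6 concludes. The DCT case is proved in the Appendix.

## 2. Basic Definitions

An $M\times N$ image is a function on $G=\mathbb Z_M\times\mathbb Z_N$, with $n=MN$ pixels. The proofs use the same notation on any finite abelian group $G$ of order $n$. The characters are $\chi_k$, $k\in\hat G$, and $e_k=\chi_k/\sqrt n$ is the orthonormal DFT basis. The *support* $\operatorname{supp}f$ is the set of $k$ with $\langle f,e_k\rangle\ne0$. We call $G$ *$N_0$-rough* if $n>1$ and all prime factors of $n$ are at least $N_0$. This holds, for example, when $M,N\ge N_0$ are primes.

For $\Pi\subset\hat G$, let $V_\Pi$ be the span of $\{e_k:k\in\Pi\}$ and let $P=P_\Pi$ be the orthogonal projection onto it. Its entries are $P(x,y)=c_\Pi(x-y)$, where

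$$c_\Pi(x)=\frac1n\sum_{k\in\Pi}\chi_k(x),\qquad \sum_x|c_\Pi(x)|^2=\frac{|\Pi|}{n}\le1.\tag{2}$$

Each pixel is available with probability $p$, independently of the others. The set $\omega$ of available pixels is the *mask*. We denote by $Q$ the multiplication by its indicator, and write $\|f\|_\omega=\|Qf\|$. For $t>0$ put

$$T_t=t(PQP+t)^{-1}P,\qquad \Delta(\Pi,p,t)=\frac1n\,\mathrm E\operatorname{tr}T_t.\tag{3}$$

Thus $\Delta$ is a smoothed count of the directions in $V_\Pi$ that the mask almost misses. Both $T_t$ and $\Delta$ increase with $t$.

A *random-phase image* is $s_0=\sum_kC(k)e_k$, where $C(0)$ and all magnitudes $|C(k)|$ are fixed, and the other phases are independent and uniform. The real-valued version, with $C(-k)=\overline{C(k)}$ and one independent phase for each pair $\{k,-k\}$, is also allowed. The phases are independent of the mask.

For a function $Y$ of the mask, let $D_xY=Y(\omega\setminus\{x\})-Y(\omega\cup\{x\})$. We use the following standard facts.

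* **Russo's formula and the Efron–Stein inequality** [24]. We have $\frac{d}{dp}\mathrm EY=-\sum_x\mathrm ED_xY$ and $\operatorname{Var}Y\le\sum_x\mathrm E|D_xY|^2$.
* **Hypercontractivity** [24]. If $Y$ is a polynomial of degree at most $m$ in the pixel indicators, then $\mathrm E|Y|^4\le C_{m,p}(\mathrm E|Y|^2)^2$.
* **Talagrand's inequality** [25]. For real $Y$, with $C_p$ bounded on compact subsets of $(0,1)$,
$$\operatorname{Var}Y\le C_p\sum_x\frac{\|D_xY\|_{L^2}^2}{1+\log\left(\|D_xY\|_{L^2}/\|D_xY\|_{L^1}\right)}.\tag{4}$$
* **Tree packing** [26]. A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $j$ parts is crossed by at least $2(j-1)$ edges.

## 3. Reconstruction Error at the Counting Limit

Given the available pixels of $s$ and positive parameters $\mu,\tau_1,\dots,\tau_J$, define

$$f_j\in\mathop{\rm arg\,min}_{\|f\|^2\le n}\Big\{\|f\|^2+\tau_j^{-1}\|f-s\|_\omega^2+\mu\,|\operatorname{supp}f|\Big\},\qquad s_R=\frac1J\sum_{j=1}^Jf_j.\tag{5}$$

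Ties are resolved by any fixed rule. The estimator does not use the support, its size, or the magnitudes.

**Theorem 1.** *Let $0<\beta<p<1$ and $0<\delta<1$. There are $\eta>0$, $N_0$, and parameters in (5), depending only on $\beta,p,\delta$, with the following property. Let $G$ be $N_0$-rough and let $s=s_0+e$. Assume that $s_0$ is a random-phase image with at most $\beta n$ nonzero coefficients and $\|s_0\|^2\le n$, and that $\|e\|^2\le\eta n$. Then*

$$\mathrm E\|s_R-s\|^2\le\delta n.\tag{6}$$

*The nonsparse part $e$ is otherwise arbitrary and may depend on the phases and on the mask.*

For clustered supports, neither random phases nor a condition on prime factors is needed.

**Theorem 2.** *Let $0<\beta<p<1$ and $0<\delta<1$. There are $L$, $\eta>0$, and $N_0$ such that, for each $N\ge N_0$, one randomized estimator $s_R$ has the following property. Let $s$ be any $N\times N$ image with $|s(x)|\le1$. Assume that some union of at most $\beta N^2/L^2$ squares of $L\times L$ orthonormal DCT coefficients contains all but $\eta N^2$ of the energy of $s$. Then $\mathrm E\|s_R-s\|^2\le\delta N^2$.*

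Both theorems fail for $p<\beta$, whatever the estimator (Example 1).

They also apply to the sampling model of [1], with exactly $N_A\ge p'n$ uniformly chosen pixels, for any fixed $p'>p$. Draw a binomial number $\nu$ with parameters $n,p$. Keep $\nu$ of the available pixels at random, or return zero if $\nu>N_A$. This adds only $o(n)$ to the expected error.

## 4. Analysis of the Reconstruction and the Proof

The proof has six parts. The first three show that the mask misses few directions of $V_\Pi$, uniformly in $\Pi$. The fourth controls the noise outside the support. The fifth excludes wrong supports, and the sixth analyzes (5).

### 4.1. Coupling of the Components

**Lemma 3.** *For $t,\delta>0$ there is $\zeta>0$ such that, for all $G$ and $p$, the condition $\max_x|c_\Pi(x)-c_{\Pi'}(x)|\le3\zeta$ implies $|\Delta(\Pi,p,t)-\Delta(\Pi',p,t)|\le\delta$.*

*Proof.* We have $\operatorname{tr}T_t=nc_\Pi(0)-\operatorname{tr}g(PQP)$, where $g(\lambda)=\lambda/(\lambda+t)$. Approximate $g$ uniformly on $[0,1]$ by a polynomial without constant term. It then suffices to compare, for each fixed $m\ge1$, the moments

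$$\frac1n\mathrm E\operatorname{tr}(QP)^m=\frac1n\sum_{x_1,\dots,x_m}\mathrm E\Big[\prod_i1_\omega(x_i)\Big]\prod_ic_\Pi(x_i-x_{i+1}),\qquad x_{m+1}=x_1.$$

By the moment–cumulant formula, this is a linear combination, with coefficients bounded in terms of $m$, of the sums

$$w_\Gamma(\Pi)=\frac1n\sum_{x:V(\Gamma)\to G}\ \prod_{(a,b)\in E(\Gamma)}c_\Pi(x_a-x_b).\tag{7}$$

Here $\Gamma$ is obtained from a directed $m$-cycle by identifying vertices. It is connected and balanced, so each cut has equally many edges in the two directions.

Insert (2) and sum over $x$. This shows that $w_\Gamma(\Pi)$ is the probability that a uniformly random $\hat G$-valued circulation on $\Gamma$ has all its values in $\Pi$.

If two edges form a cut, every circulation gives them the same value, and the constraint on one of them is redundant. Contracting that edge induces a bijection of circulations, so it preserves $w_\Gamma(\Pi)$ for every $\Pi$. The graph remains connected and balanced. Repeating this step, we may assume that every cut has at least four edges.

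Now replace $c_\Pi$ by $c_{\Pi'}$ in (7), one edge at a time. Each resulting difference has the factor $c_\Pi-c_{\Pi'}$ on one edge. A partition into $j\ge2$ parts is crossed by at least $2j$ edges. After that one edge is deleted, two edge-disjoint spanning trees therefore remain.

Bound the exceptional factor by $3\zeta$ and the other factors outside the trees by $1$. Apply the Cauchy–Schwarz inequality to the two tree products. By (2), the squared modulus of each product has sum at most $n$ over $x$. Hence $|w_\Gamma(\Pi)-w_\Gamma(\Pi')|\le3m\zeta$. ∎

### 4.2. Almost Invariant Supports

**Lemma 4.** *For $\varepsilon,\delta\in(0,1)$ there is $\kappa\in(0,1)$ such that for each $b\in(0,1]$ there is $t>0$ with the following property. Let $G$ be any finite abelian group and let $|\Pi|\le(p-\varepsilon)n$. Assume that for each $x\ne0$ there is $a\in\hat G$ with*

$$|(\Pi+a)\setminus\Pi|\le\kappa n,\qquad|1-\chi_a(x)|\ge b.\tag{8}$$

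*Then $\Delta(\Pi,p,t)\le\delta$.*

*Proof.* We may assume $\Pi\neq\emptyset$. Put $\ell=\log(1+1/t)$ and

$$\Lambda_\Pi(\omega)=\max_{0\ne f\in V_\Pi}\frac{|f(0)|^2}{\|f\|^2_{\omega\setminus\{0\}}+t\|f\|^2}\le\frac1t,\qquad X_\Pi=\frac{\log(1+\Lambda_\Pi)}{\ell}\in[0,1].$$

The variable $X_\Pi$ decreases with $\omega$ and increases with $\Pi$. Let $h_\Pi(q)$ be its mean when the mask has density $q$, and write $h=h_\Pi$.

Adding the pixel $0$ increases $\log\det(I+PQP/t)$ by $\log(1+\Lambda_\Pi)$. This log-determinant equals $0$ for the empty mask and $|\Pi|\ell$ for the full mask. Russo's formula and translation invariance give the area identity

$$\int_0^1h_\Pi(q)\,dq=\frac{|\Pi|}n.\tag{9}$$

Fix $x\ne0$, take $a$ from (8), and put $\Pi^+=\Pi\cup(\Pi+a)$. For $f\in V_\Pi$, the image $g=(\chi_a-\chi_a(x))f/2$ belongs to $V_{\Pi^+}$. It satisfies $|g|\le|f|$, $g(x)=0$, and $|g(0)|\ge b|f(0)|/2$. If $t$ is so small that $\log(4/b^2)\le\kappa\ell$, it follows that

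$$X_\Pi(\omega\setminus\{x\})\le X_{\Pi^+}(\omega\cup\{x\})+\kappa.$$

Since $X_{\Pi^+}\ge X_\Pi$, the influence $I_x(q)=\mathrm E_qD_xX_\Pi$ satisfies

$$I_x(q)\le\kappa+\frac{h_{\Pi^+}(q)-h(q)}{q}.$$

By (9), the nonnegative function $h_{\Pi^+}-h$ has integral at most $\kappa$. Averaging over $[q-\sqrt\kappa,q]$ and using monotonicity gives $h_{\Pi^+}(q)\le h(q-\sqrt\kappa)+\sqrt\kappa$. This bound does not depend on $x$.

Take $\sqrt\kappa<\varepsilon/2$. Each of the nonnegative functions $-h'(q)$ and $\kappa^{-1/2}(h(q-\sqrt\kappa)-h(q))$ has integral at most $1$ over $[p-\varepsilon/2,\,p-\varepsilon/4]$. At some $q$ in this interval both are at most $8/\varepsilon$. For this $q$,

$$\sum_xI_x=-h'(q)\le\frac8\varepsilon,\qquad\max_xI_x\le\iota:=\frac{19\sqrt\kappa}{\varepsilon^2}.$$

Apply (4) to $X_\Pi$ at density $q$. Since $0\le D_xX_\Pi\le1$, we have $\|D_xX_\Pi\|_{L^2}^2\le I_x$. If this squared norm is at most $I_x^{3/2}$, the corresponding term of (4) is at most $I_x\sqrt\iota$. Otherwise the ratio of norms exceeds $I_x^{-1/4}$, and the term is at most $4I_x/\log(1/\iota)$. We can therefore fix $\kappa$, depending only on $\varepsilon$ and $\delta$, so that

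$$\operatorname{Var}_qX_\Pi<\delta\varepsilon^2/32.\tag{10}$$

By (9), $qh(q)\le p-\varepsilon\le q-\varepsilon/2$, and so $h(q)\le1-\varepsilon/2$.

Suppose that $\Delta>\delta$. We have $\Delta=\mathrm E_pT_t(0,0)\le\mathrm E_q[t\Lambda_\Pi]$ and $t\Lambda_\Pi\le1$. The event $t\Lambda_\Pi>\delta/2$ then has probability at least $\delta/2$. On this event $X_\Pi\ge1-\log(2/\delta)/\ell$, which is at least $1-\varepsilon/4$ for small $t$. The variance is thus at least $(\delta/2)(\varepsilon/4)^2$, contradicting (10). ∎

### 4.3. Arbitrary Supports

**Proposition 5.** *For $\varepsilon,\delta\in(0,1)$ there are $t>0$ and $N_0$ such that $\Delta(\Pi,p,t)\le\delta$ whenever $G$ is $N_0$-rough and $|\Pi|\le(p-\varepsilon)n$.*

*Proof.* Write $c=c_\Pi$. For $\theta\in(0,1)$ define

$$B(\theta)=\{a\in\hat G:\ |1-\chi_a(x)|\le\theta\text{ whenever }|c(x)|>\theta\}.$$

By (2), at most $\theta^{-2}$ points $x$ impose a condition. Dividing the circle into $\lceil2\pi/\theta\rceil$ equal arcs and using the pigeonhole principle gives

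$$|B(\theta)|\ge b(\theta)n,\qquad b(\theta)=\lceil2\pi/\theta\rceil^{-1/\theta^2}.$$

*Choice of scale.* Take $\kappa$ from Lemma 4 for $(\varepsilon,\delta/2)$, and put $\theta_1=\kappa/4$. Given $\theta_j$, take $t_j$ from Lemma 4 for $b=b(\theta_j)$, and take $\zeta_j<1$ from Lemma 3 for $(t_j,\delta/2)$. Then put

$$\theta_{j+1}=\min\{\theta_j,\ \kappa\sqrt{b(\zeta_j)}/8\}.$$

These sequences depend only on $\varepsilon$ and $\delta$. By (2), there is $j\le j_0=\lceil64/\kappa^2\rceil$ with

$$\sum_{\theta_{j+1}<|c(x)|\le\theta_j}|c(x)|^2\le\frac{\kappa^2}{64}.$$

*Smoothing.* Let $F(k)\in[0,1]$ be the average of $1_\Pi(k-a)$ over $a\in B(\zeta_j)$. Let $m(x)$ be the average of $\chi_a(x)$ over the same set. Then

$$\frac1n\sum_kF(k)\chi_k=cm,\qquad|cm-c|\le2\zeta_j,\qquad\sum_x|m(x)|^2\le\frac1{b(\zeta_j)}.$$

For $a\in B(\theta_j)$, use Parseval's identity and split the sum at the levels $|c|=\theta_j$ and $|c|=\theta_{j+1}$:

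$$\frac1n\sum_k|F(k-a)-F(k)|^2=\sum_x|cm|^2|1-\chi_a|^2\le\theta_j^2+\frac{\kappa^2}{16}+\frac{4\theta_{j+1}^2}{b(\zeta_j)}\le\frac{\kappa^2}4.\tag{11}$$

*A comparison support.* Choose $d$ with $2/\sqrt d\le\min\{\kappa/2,\zeta_j\}$. List $\mathbb Z_2^d$ in order of increasing Hamming weight, and let $E_r$ consist of the first $\lfloor r2^d\rfloor$ points. For a unit vector $a$, the set $(E_r+a)\setminus E_r$ lies in two consecutive weight layers, so its density is at most $2/\sqrt d$.

On the group $G\times\mathbb Z_2^d$ consider the supports

$$\Pi'=\{(k,y):y\in E_{F(k)}\},\qquad\Pi''=\Pi\times\mathbb Z_2^d.$$

Since $P_{\Pi''}=P_\Pi\otimes I$, the supports $\Pi''$ and $\Pi$ have the same $\Delta$. Also $c_{\Pi''}(x,z)=c(x)1_{z=0}$.

For $z=0$ we have $|c_{\Pi'}(x,0)-c(x)m(x)|\le2^{-d}$. For $z\ne0$, shifting $\Pi'$ by a suitable unit vector changes the sign of $c_{\Pi'}(x,z)$, which gives $|c_{\Pi'}(x,z)|\le2/\sqrt d$. Thus $|c_{\Pi'}-c_{\Pi''}|\le3\zeta_j$, and Lemma 3 yields

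$$\Delta(\Pi,p,t_j)\le\Delta(\Pi',p,t_j)+\delta/2.\tag{12}$$

*Verification of (8).* The density of $\Pi'$ is at most that of $\Pi$. At a point $(x,z)$ with $z\ne0$, the unit vector just used satisfies (8).

Now let $z=0$ and $x\ne0$. As $a$ ranges over $\hat G$, the value $\chi_a(x)$ is uniformly distributed on a group of at least $N_0$ roots of unity. The fraction of $a$ with $|1-\chi_a(x)|<b(\theta_j)$ is therefore at most $b(\theta_j)/2+1/N_0$. If $N_0>2/b(\theta_{j_0})$, some $a\in B(\theta_j)$ has $|1-\chi_a(x)|\ge b(\theta_j)$. The sets $E_r$ are nested, so by (11) the density of $(\Pi'+(a,0))\setminus\Pi'$ is at most $\kappa/2+2^{-d}\le\kappa$.

Lemma 4 now bounds the right side of (12) by $\delta$. Take $t=\min_{j\le j_0}t_j$. ∎

### 4.4. Noise Outside the Support

From now on $0<\beta<p<1$ are fixed, and constants may depend on them.

**Lemma 6.** *Let $W$ be a fixed noncommutative polynomial in $P$ and $Q$. Then $\mathrm EW$ is diagonal in the DFT basis. For each fixed image $u$ and each $k$,*

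$$\mathrm E\,|\langle(W-\mathrm EW)u,e_k\rangle|^4\le C\|u\|^4/n^2,$$

*where $C$ depends only on the polynomial and on $p$.*

*Proof.* The operator $\mathrm EW$ commutes with translations, which proves the first claim.

For the second, we may assume that $W$ is a single word. Put $Y=\langle Wu,e_k\rangle$ and change the factors $Q$ one at a time. This writes $-D_xY$ as a bounded number of products $a_xb_x$, where

$$a_x=\langle W'(\omega\cup\{x\})1_{\{x\}},e_k\rangle,\qquad b_x=\big(W''(\omega\setminus\{x\})u\big)(x),$$

and $W',W''$ are subwords, hence contractions.

By translation invariance, $\mathrm E|\langle W'(\omega)1_{\{x\}},e_k\rangle|^2$ does not depend on $x$. Its sum over $x$ is at most $1$, so $\mathrm E|a_x|^2\le1/(pn)$. Also $\sum_x\mathrm E|b_x|^2\le\|u\|^2/(1-p)$.

Cauchy–Schwarz and hypercontractivity give $\mathrm E|a_xb_x|^2\le C\,\mathrm E|a_x|^2\,\mathrm E|b_x|^2$. The Efron–Stein inequality then gives $\operatorname{Var}Y\le C\|u\|^2/n$. Finally, apply hypercontractivity to $Y-\mathrm EY$. ∎

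**Lemma 7.** *For $\sigma\in(0,1)$ there are $t\in(0,1]$, $A$, and $N_0$ such that the following holds for $N_0$-rough $G$, for $|\Pi|\le\beta n$, and for each fixed $u\in V_\Pi$.*

*(a) $\mathrm E\langle T_tu,u\rangle\le\sigma\|u\|^2/4$.*

*(b) If $\|u\|^2\le n$, there is a random image $v$ with $Qv=v$ such that*

$$\|v\|^2\le An,\qquad\mathrm E\|u-Pv\|^2\le\sigma n,\qquad\mathrm E|\langle v,e_k\rangle|^4\le A\quad(k\notin\Pi).$$

*Proof.* (a) We use the identity

$$\langle T_tu,u\rangle=\min_{v=Qv}\{\|u-Pv\|^2+t\|v\|^2\}.$$

Write $\omega=\omega_1\cup\omega_2$, with independent masks of densities $p_1=(\beta+p)/2$ and $p_2>0$. Let $T'$ be the operator (3) for $\omega_1$. Put $v_2=1_{\omega_2}u/p_2$ and $r=u-v_2$.

The entries of $r$ are independent and centered, with variances at most $|u(x)|^2/p_2$. Hence

$$\mathrm E\langle T'r,r\rangle\le\Delta(\Pi,p_1,t)\|u\|^2/p_2.$$

Let $v_1$ attain the minimum above for the image $Pr$ and the mask $\omega_1$. Testing with $v_1+v_2$ gives

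$$\mathrm E\langle T_tu,u\rangle\le2\,\mathrm E\langle T'r,r\rangle+2t\,\mathrm E\|v_2\|^2\le\frac{2(\Delta(\Pi,p_1,t)+t)}{p_2}\|u\|^2.$$

Proposition 5 proves (a).

(b) Take a polynomial $g$ within $\sqrt\sigma/2$ of $1/(\lambda+t)$ on $[0,1]$, and put $v=Qg(PQP)u$. The bound on $\|v\|$ is immediate. Since $|1-\lambda g(\lambda)|\le t/(\lambda+t)+\sqrt\sigma/2$, we have

$$\|u-Pv\|^2\le2\langle T_tu,u\rangle+\sigma n/2.$$

For $k\notin\Pi$, Lemma 6 shows that $\langle v,e_k\rangle$ has mean zero and a bounded fourth moment. ∎

### 4.5. Competing Supports

Let $R_{\Pi'}$ be the orthogonal projection onto $QV_{\Pi'}$. For a true support $\Pi$ and a competing support $\Pi'$, put

$$H_{\Pi'}=P(Q-R_{\Pi'})P,\qquad S=QP(PQP+t)^{-1}PQ,\qquad\phi_k=\langle(Q-S)e_k,e_k\rangle.$$

Then $0\le H_{\Pi'}\le P$ and $0\le S\le R_\Pi\le Q$, so $\phi_k\ge0$. For $u\in V_\Pi$,

$$\langle H_{\Pi'}u,u\rangle=\min_{f\in V_{\Pi'}}\|f-u\|_\omega^2.\tag{13}$$

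**Lemma 8.** *For every mask and all $\Pi,\Pi',t$,*

$$|\Pi|-|\Pi'|+\sum_{k\in\Pi'}\phi_k\le\operatorname{tr}T_t+\frac1t\operatorname{tr}H_{\Pi'}.\tag{14}$$

*Proof.* Write $R=R_{\Pi'}$. Since $QP_{\Pi'}Q\le R$,

$$\sum_{k\in\Pi'}\phi_k=\operatorname{tr}\big(QP_{\Pi'}Q(I-S)\big)\le\operatorname{tr}\big(R(I-S)\big)=\operatorname{tr}R-\operatorname{tr}S+\operatorname{tr}\big(S(I-R)\big).$$

Here $\operatorname{tr}R\le|\Pi'|$ and $\operatorname{tr}S=|\Pi|-\operatorname{tr}T_t$. Since $S\le QPQ/t$, the last term is at most $t^{-1}\operatorname{tr}H_{\Pi'}$. ∎

In the next lemma it is essential that $\gamma$ does not depend on $t$.

**Lemma 9.** *For $0<\kappa\le(p-\beta)/4$ there is $\gamma>0$ such that for each $t>0$ there is $N_0$ with the following property. If $G$ is $N_0$-rough and $|\Pi|\le\beta n$, then the set $Z=\{k\notin\Pi:\phi_k<\gamma\}$ satisfies $\mathrm E|Z|\le2\kappa n$.*

*Proof.* By Proposition 5, choose $t_0$ so that $\Delta(\cdot,p,t_0)\le\kappa/4$ for all supports of size at most $(\beta+2\kappa)n$. Put $\gamma=t_0/4$.

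Suppose that $\mathrm E\phi_k<2\gamma$ on a set $B$ of $\lceil\kappa n\rceil$ indices outside $\Pi$. This set is not random. Apply (14) with true support $\Pi\cup B$, competing support $\Pi$, and parameter $t_0$, and drop the nonnegative sum on the left. The trace of the corresponding operator $H$ is

$$\sum_{k\in B}\langle(Q-R_\Pi)e_k,e_k\rangle\le\sum_{k\in B}\phi_k.$$

Taking expectations gives $|B|\le\kappa n/4+|B|/2$, a contradiction. So $\mathrm E\phi_k\ge2\gamma$ for all but at most $\kappa n$ indices outside $\Pi$.

For fixed $t$, the operator $Q-S$ is within $\gamma/4$, in norm, of a fixed polynomial in $P$ and $Q$. By Lemma 6, $\Pr(|\phi_k-\mathrm E\phi_k|>\gamma)=O(n^{-2})$, uniformly in $k$ and $\Pi$. This is at most $\kappa$ when $N_0$ is large. ∎

The random phases are used only in the following lemma.

**Lemma 10.** *For $\alpha,b>0$ there is $\rho=\rho(\alpha,b)>0$ with the following property. Let $n\ge1/\alpha$ be odd. Let $u$ be a random-phase image with support $\Pi$, at most $\alpha n$ of whose nonzero magnitudes are below $b$. If $H$ is a fixed operator with $0\le H\le P$ and $\operatorname{tr}H\ge3\alpha n$, then*

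$$\Pr(\langle Hu,u\rangle\le\rho n)\le4^{-n}.$$

*Proof.* Regard the images as a real Hilbert space. Each independent phase $\vartheta_i$ contributes a term $r_i(a_i\cos\vartheta_i+a_i'\sin\vartheta_i)$ to $u$, where $r_i\ge|C(k)|$. In the complex case $(a_i,a_i')=(e_k,\mathrm ie_k)$. In the real case $(a_i,a_i')=(e_k+e_{-k},\,\mathrm i(e_k-e_{-k}))/\sqrt2$. All these vectors are orthonormal.

Discard $k=0$ and the magnitudes below $b$. At most $2n$ vectors $H^{1/2}a_i$, $H^{1/2}a_i'$ remain, and their squared norms sum to at least $\alpha n$. Since $H^{1/2}$ is a contraction, their projections onto any real subspace of dimension $m$ have squared norms summing to at most $m$.

Choose indices $i_1,i_2,\dots$ successively. As long as $l-1\le\alpha n/4$, the vectors of the first $l-1$ chosen indices span a space of dimension at most $\alpha n/2$. Some vector is then at distance at least $\sqrt\alpha/2$ from this span. Let $i_l$ be its index, and let $w_l$ be its normalized component orthogonal to the span. We obtain at least $\alpha n/4$ orthonormal vectors $w_l$.

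The variable $\xi_l=\operatorname{Re}\langle H^{1/2}u,w_l\rangle$ does not depend on $\vartheta_{i_1},\dots,\vartheta_{i_{l-1}}$. As a function of $\vartheta_{i_l}$, it is a constant plus a sinusoid of amplitude at least $r_0=b\sqrt\alpha/2$. Put

$$\psi(\rho)=\sup_{z\in\mathbb R,\ r\ge r_0}\mathrm E\exp\big(-(z+r\cos\vartheta)^2/\rho\big).$$

Since $\cos\vartheta$ has a continuous distribution, $\psi(\rho)\to0$ as $\rho\to0$. Integrating over $\vartheta_{i_1},\vartheta_{i_2},\dots$ in this order gives

$$\Pr(\langle Hu,u\rangle\le\rho n)\le\exp(n)\,\mathrm E\prod_l\exp(-\xi_l^2/\rho)\le\exp(n)\,\psi(\rho)^{\alpha n/4}.$$

This is at most $4^{-n}$ for small $\rho$. ∎

### 4.6. Reconstruction of the Nonsparse Image

We now prove Theorem 1. Put $\sigma=(\delta/37)^2$ and choose the constants in the following order.

1. Take $A$ from Lemma 7, and put $\kappa=\min\{(p-\beta)/4,\ \sigma^2/(3A)\}$.
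2. Take $\gamma$ from Lemma 9, and put $\mu=4/(\gamma\kappa)$.
3. By Proposition 5, take $t$ with $\Delta(\Pi,p,t)\le\sigma/\mu$ for all $|\Pi|\le\beta n$. Put $\alpha=\sigma t/(4\mu)$ and $J=\lceil1/(\alpha\sigma)\rceil$.
4. Starting from $b_1=1$, define
$$\tau_j=\frac{\min\{\rho(\alpha,b_j),\ \sigma^2/A,\ b_j^2\}}{2(\mu+3)},\qquad b_{j+1}=\frac{\sqrt{\sigma\tau_j}}2.$$
5. Put $\eta=b_{J+1}^2$. Take $N_0\ge\max\{3,1/\alpha\}$ large enough for all the results used.

Call $j$ *good* if at most $\alpha n$ magnitudes of $s_0$ lie in $[b_{j+1},b_j)$. These intervals are disjoint, so at most $1/\alpha\le\sigma J$ indices are not good.

Fix a good $j$. Put $\Pi=\{k:|C(k)|\ge b_{j+1}\}$ and $u=P_\Pi s_0$. The set $\Pi$ is not random, and

$$\|s-u\|^2\le(b_{j+1}+\sqrt\eta)^2n\le\sigma\tau_jn.$$

Write $f=f_j$, $\Pi'=\operatorname{supp}f$, and $g=f-u$. Comparing $f$ with $u$ in (5) gives

$$\|f\|^2+\tau_j^{-1}\|f-s\|_\omega^2+\mu|\Pi'|\le\|u\|^2+\sigma n+\mu|\Pi|.\tag{15}$$

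In particular,

$$\|g\|_\omega^2\le2(\mu+3)\tau_jn,\qquad|\Pi'|-|\Pi|\le2n/\mu.\tag{16}$$

*The support is almost correct.* By (13) and (16), $\langle H_{\Pi'}u,u\rangle\le\rho(\alpha,b_j)n$. Condition on the mask and apply Lemma 10 to each of the $2^n$ possible competing supports. Except with probability $2^{-n}$, we obtain $\operatorname{tr}H_{\Pi'}<3\alpha n$. Hence $\mathrm E\operatorname{tr}H_{\Pi'}\le4\alpha n$.

Let $\Xi$ denote the right side of (14). Then $\mathrm E\,\Xi\le2\sigma n/\mu$. Since $|\Pi|-|\Pi'|\le\Xi$, inequality (15) gives

$$\mathrm E\big(\|f\|^2-\|u\|^2\big)\le3\sigma n.\tag{17}$$

Inequalities (14) and (16) also give $\gamma(|\Pi'\setminus\Pi|-|Z|)\le\Xi+2n/\mu$. By Lemma 9,

$$\mathrm E|\Pi'\setminus\Pi|\le2\kappa n+\frac{4n}{\gamma\mu}=3\kappa n.\tag{18}$$

*The error is small.* Condition on $u$ and take $v$ from Lemma 7(b). Since $g\in V_{\Pi\cup\Pi'}$,

$$\langle g,u\rangle=\langle g,v\rangle+\langle g,u-Pv\rangle-\langle g,P_{\Pi'\setminus\Pi}v\rangle.$$

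The first term is at most $\|g\|_\omega\|v\|\le\sigma n$ in modulus. For the second, $\mathrm E\|u-Pv\|^2\le\sigma n$. For the third, Cauchy–Schwarz and (18) give

$$\mathrm E\|P_{\Pi'\setminus\Pi}v\|^2\le\Big(\mathrm E|\Pi'\setminus\Pi|\cdot\sum_{k\notin\Pi}\mathrm E|\langle v,e_k\rangle|^4\Big)^{1/2}\le\sqrt{3\kappa A}\,n\le\sigma n.$$

Because $\|g\|\le2\sqrt n$, we obtain $\mathrm E|\langle g,u\rangle|\le(\sigma+4\sqrt\sigma)n$. Now

$$\|g\|^2=\|f\|^2-\|u\|^2-2\operatorname{Re}\langle g,u\rangle,$$

so (17) gives $\mathrm E\|g\|^2\le13\sqrt\sigma\,n$. Consequently $\mathrm E\|f_j-s\|^2\le28\sqrt\sigma\,n$ for every good $j$.

For all other $j$ we have $\|f_j-s\|^2\le9n$. By convexity,

$$\mathrm E\|s_R-s\|^2\le(28\sqrt\sigma+9\sigma)n\le\delta n.$$

Theorem 1 is proved. ∎

## 5. Examples

The following lower bounds hold for every estimator, even one that is given the support.

*Example 1 (the threshold is optimal).* Fix a support of size $K$, and let $s$ be uniform on the sphere $\|s\|^2=n$ in $V_\Pi$. This law is a mixture of random-phase images. Let $U=\{f\in V_\Pi:Qf=0\}$. Changing the sign of the component of $s$ in $U$ preserves both the law and the data. The expected error is therefore at least

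$$\frac nK\,\mathrm E\dim U\ge n\Big(1-\frac{pn}K\Big).\tag{19}$$

Thus Theorem 1 fails for $p<\beta$.

For Theorem 2, take $\lfloor\beta N^2/L^2\rfloor$ disjoint squares, and let $V$ be the real span of their DCT basis functions. Let $s$ be uniform on $V\cap[-1,1]^n$, where $n=N^2$. This section has volume at least $2^{\dim V}$ [27], so the differential entropy of $s$ is nonnegative.

With probability tending to one, the subspace of $V$ that vanishes on the mask has dimension $m\ge(\beta-p)n/2$. The component of $s$ orthogonal to it has energy at most $n$, and hence entropy at most $2n$. The unobserved component thus has conditional entropy at least $-2n$. Its estimation error is at least $m\exp(-1-4n/m)/(2\pi)$, which is a fixed positive multiple of $n$.

*Example 2 (small prime factors and mirror symmetry).* Let $N$ be even and let $\Pi$ consist of the even horizontal DFT frequencies, so that $K=n/2$. Pixels at horizontal distance $N/2$ are equal. Each such pair is missed with probability $(1-p)^2$, and the left side of (19) equals $(1-p)^2n$. So the condition on prime factors in Theorem 1 cannot simply be omitted.

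In the DCT, the even horizontal frequencies describe the mirror-symmetric images, for every $N$. Independent signs on the mirror pairs give the same lower bound. So Theorem 2 is false with $L=1$.

*Example 3 (no proportional bound for all images).* Let $\Pi$ consist of the DFT frequencies with horizontal index $|k_2|\le N/3$, so that $K/n\to2/3$. Let $s$ vanish except on $2r+1$ consecutive pixels of one row, where it takes the values $\binom{2r}{0},\dots,\binom{2r}{2r}$.

Its coefficients have modulus $|2\cos(\pi k_2/N)|^{2r}/\sqrt n$. The energy outside $\Pi$ is therefore at most $1$, while $\|s\|^2\ge16^r/(2r+1)$. With probability $(1-p)^{2r+1}$, the images $s$ and $-s$ give the same data. For one of them, the ratio of expected error to unreconstructed energy is at least

$$\frac{(1-p)^{2r+1}16^r}{2r+1}.$$

This is unbounded when $p<3/4$. No relation of the form (1) can hold for all images throughout the range $p>\beta$.

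## 6. Conclusions

We determined the fraction of random pixels needed to reconstruct an approximately sparse image with unknown component positions, in two models. The threshold equals the fraction of significant coefficients. This holds for random-phase images with any DFT support when the size has no small prime factor, and for all bounded images with a sufficiently clustered DCT support.

The results concern what is possible in principle. The estimators search over supports, and the regularity argument gives a very small tolerance $\eta$. We have not shown that a polynomial-time algorithm reaches the threshold, or that Theorem 1 holds for every choice of phases.

## Appendix. The Case of Clustered DCT Supports

We prove Theorem 2. Put $\sigma=\delta/21$ and fix $\beta<\beta'<p_1<p$. Using its own random bits, the estimator writes $\omega=\omega_1\cup\omega_2$, with independent masks of densities $p_1$ and $p_2>0$. Take $t$ from Lemma 7 for $(\beta',p_1,\sigma)$. Call a union of at most $\beta N^2/L^2$ squares *admissible*.

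*Step 1: passage to a prime size.* Let $N'$ be the least prime with $N'\ge N$, so that $N'/N\to1$. Fix a smooth window $0\le w\le1$, supported in $(0,1)^2$ and equal to $1$ on a square of area $1-\sigma$. Regard $s^*(x)=w(x/N)s(x)$, padded with zeros, as an image on $\mathbb Z_{N'}^2$. For large $N$ we have $\|s-s^*\|^2\le2\sigma N^2$.

Let $\Pi$ be admissible, and let $u$ be the part of $s$ with DCT indices in $\Pi$. Then

$$u(x)=\sum_{k\in\tilde\Pi}a_k\exp(\mathrm i\pi k\cdot x/N),\qquad\tilde\Pi=\{(\pm k_1,\pm k_2):k\in\Pi\},\qquad\sum_k|a_k|^2\le1.$$

Let $|\xi|$ be the maximum-norm distance from $\xi$ to $\mathbb Z^2$. Summation by parts shows that $\hat w_N(\xi)=\sum_xw(x/N)\exp(-2\pi\mathrm i\,\xi\cdot x)$ satisfies

$$|\hat w_N(\xi)|\le C_wN^2(1+N|\xi|)^{-3}.$$

The DFT coefficient of $w(\cdot/N)u$ at the index $l$ is

$$\frac1{N'}\sum_ka_k\,\hat w_N\Big(\frac l{N'}-\frac k{2N}\Big).$$

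For $r\ge1$, let $\Pi^*$ consist of those $l$ for which $|l/N'-k/(2N)|\le r/N$ for some $k\in\tilde\Pi$. Restricted to $l\notin\Pi^*$, the matrix above has absolute row and column sums $O_w(N/r)$. By the Schur test, the energy of $w(\cdot/N)u$ outside $\Pi^*$ is at most $C'_wN^2/r^2$.

Each square and its reflections contribute four enlarged squares to $\Pi^*$. Hence

$$|\Pi^*|\le\beta N'^2\Big(1+\frac{4r+2}L\Big)^2\le\beta'N'^2$$

when $L$ is large in terms of $r$.

*Step 2: one candidate for each support.* Extend $\omega_1$ to the padded pixels, whose values are known, by independent choices with probability $p_1$. For each admissible $\Pi$, use this mask and $P=P_{\Pi^*}$ to compute $f=(PQP+t)^{-1}PQs^*$. With $e^*=(I-P)s^*$,

$$f-s^*=-T_tPs^*+(PQP+t)^{-1}PQe^*-e^*.$$

The operator $(PQP+t)^{-1}PQ$ has norm at most $1/(2\sqrt t)$. Lemma 7(a) therefore gives

$$\mathrm E\|f-s^*\|^2\le\sigma N^2+5\|e^*\|^2/t.$$

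For the support $\Pi_0$ in the hypothesis, $\|e^*\|^2\le2(\eta+C'_w/r^2)N^2$. Choose $\eta$ and $r$ so that the last bound is at most $3\sigma N^2$.

Let $f_\Pi$ be the restriction of $f$ to the original pixels, with each value projected onto the unit disc. Put $g_\Pi=f_\Pi-s$. Then $|g_\Pi|\le2$ for every $\Pi$, and $\mathrm E\|g_{\Pi_0}\|^2\le10\sigma N^2$.

*Step 3: selection.* Let $s_R$ be the candidate that minimizes $\|g_\Pi\|_{\omega_2}$. The number of candidates is at most $\mathcal N$, where $\log\mathcal N=N^2(1+2\log L)/L^2$. Since $1-\exp(-y)\ge y/2$ on $[0,1]$, we have, conditionally on the candidates,

$$\mathrm E\exp\Big(\frac{p_2}8\|g_\Pi\|^2-\frac14\|g_\Pi\|_{\omega_2}^2\Big)\le1.$$

By Jensen's inequality, the expected maximum of the exponent over all candidates is at most $\log\mathcal N$. Comparing the selected candidate with $f_{\Pi_0}$ gives

$$\mathrm E\|s_R-s\|^2\le2\,\mathrm E\|g_{\Pi_0}\|^2+\frac{8\log\mathcal N}{p_2}\le21\sigma N^2=\delta N^2$$

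for large $L$. ∎
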